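# Standard Quantum Limits for Benign Overfitting with Shallow and Product-State Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel machine overfits benignly when it fits noisy labels and still predicts well. Local-Global quantum kernels achieve this by adding to a smooth kernel a concentrated one, built from many copies of the encoded state. We study how much concentration and how many copies are needed. We prove two lower bounds on the sum of the training and test errors of kernel ridge and ridgeless regression. For a kernel and a ridge chosen independently of the sample, both hold for every input distribution, target and sample size $n$.

First, the fidelity kernel of a constant-depth circuit with a fixed layout on $s$ qubits has error $\Omega(1/\sqrt s)$ whenever its second moment is bounded below. This rate is attained, while unconcentrated kernels of globally entangled states can reach $O(2^{-s/2})$. A classical consequence is a sharp $1/\sqrt d$ error floor for the Gaussian kernel on $\mathbb R^d$ with bandwidth at least the median distance.

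Second, when a periodic Hamiltonian encoding of $d$-dimensional data is repeated on $q$ registers, every nonnegative combination of product-state kernels needs $q\gg n^{2/d}$. For angle encoding, bounded densities and asymptotically vanishing training error, this threshold is exact, and entangling the registers lowers it to exactly $n^{1/d}$.

Both limits rest on an inverse theorem: every bounded kernel that overfits benignly is a kernel of rank $o(n)$ plus a spiky kernel.

## 1 Introduction

Quantum kernel methods encode inputs as quantum states and learn from their overlaps [Havlíček et al., 2019; Schuld and Killoran, 2019]. On many qubits these overlaps tend to concentrate near zero [Thanasilp et al., 2024]. The usual remedy is to keep the circuit shallow and to rescale the inputs until the concentration disappears [Canatar et al., 2023].

Tomasi et al. [2026] took the opposite route. Following the spiky-smooth kernels of Haas et al. [2023], they start from a fidelity kernel $k_B$ on a small register and add its power $k_B^q$, the fidelity kernel of $q$ independent copies. This global term concentrates and absorbs the label noise. For angle encoding and bounded densities in dimension $d$, they prove that interpolating $n$ labels is consistent once $q$ slightly exceeds $n^{4/d}$.

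Their construction raises three questions. Is concentration needed, or could a well-tuned shallow circuit do as well? How many copies are needed? Does entanglement between the copies, which the construction never uses, help? Kamisoyama et al. [2026] also ask how entanglement bears on benign overfitting.

These questions call for lower bounds that hold for all data distributions, because an arbitrary encoding can turn the inputs into an arbitrary distribution of circuit parameters. Existing sharp bounds assume much more structure.

**Contributions.** Our error is the training error plus the test error, so it vanishes exactly when overfitting is benign. Throughout, kernel values are exact, and the kernel and the ridge are fixed before the sample is drawn.

- **The Local-Global form is necessary.** A bounded kernel with error $\varepsilon$ is the sum of a kernel of rank $O(\varepsilon n)$ and a kernel with mean squared correlation $O(\varepsilon/n)$, outside a set of probability $O(\varepsilon)$ (Theorem 3.2).
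- **A limit on accuracy.** For constant-depth circuits with a fixed layout on $s$ qubits, the error of a fidelity or Local-Global kernel is $\Omega(1/\sqrt s)$ unless its global term concentrates (Theorem 3.3). Among unconcentrated fidelity kernels, error $\varepsilon$ therefore costs $\Omega(\varepsilon^{-2})$ qubits at constant depth on every task. With unrestricted entanglement, $O(\log(1/\varepsilon))$ qubits suffice on some tasks (Proposition 4.1).
- **A limit for the Gaussian kernel.** With bandwidth at least the median distance, its error is $\Omega(1/\sqrt d)$ for every distribution on $\mathbb R^d$ and every sample size. The rate is sharp (Corollary 3.4).
- **A limit on resolution.** For periodic Hamiltonian encodings, combinations of product-state kernels need $q\gg n^{2/d}$ on every distribution, and arbitrary initial states need $q\gg n^{1/d}$. For angle encoding and bounded densities, both thresholds are attained with a vanishing ridge (Theorem 3.6).

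## 2 Background

### 2.1 Benign Overfitting in Kernel Regression

Let $(\mathcal X,\mu)$ be any probability space and $f^\star$ any measurable function. We observe $n$ i.i.d. samples
$$x_i\sim\mu,\qquad y_i=f^\star(x_i)+\xi_i .$$
The noise is independent of the inputs. It has mean $0$, variance $1$ and fourth moment at most $\kappa$, where $\kappa\ge3$. Inside expectations, $x$ and $z$ are fresh independent draws from $\mu$.

A *bounded kernel* is a function $k(x,z)=\langle\phi(x),\phi(z)\rangle$, where $\phi$ is a bounded measurable map into a separable real Hilbert space $\mathcal H$. We take $\mathcal H$ to be the closed span of the features. With Gram matrix $K$, label vector $Y$ and ridge $\lambda\ge0$, the estimator is
$$\hat f(x)=k(x,X)^\top(K+\lambda I)^{+}Y .$$
The case $\lambda=0$ is ridgeless regression. We study the error
$$\mathcal E_n=\mathbb E\min\{1,(\hat f(x_1)-y_1)^2\}+\mathbb E\min\{1,(\hat f(x)-f^\star(x))^2\}.$$

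We call overfitting *benign* if $\mathcal E_n\to0$. This includes interpolating estimators that are consistent in probability, as in Tomasi et al. [2026]. Clipping at $1$ makes lower bounds stronger, since they cannot come from rare large errors. The kernel and the ridge may depend on $n$, $\mu$ and $f^\star$.

**Earlier lower bounds.** Bartlett et al. [2020] characterized the variance of interpolation for features with independent sub-Gaussian coordinates. Bartlett et al. [2021] interpret such results as a decomposition into a simple and a spiky part. More recent sharp analyses still require concentration of quadratic forms in the features [Cheng, 2026]. Barzilai and Shamir [2024] obtain upper bounds under much weaker assumptions.

In fixed dimension, inconsistency is known for Laplace and Sobolev kernels with regular input densities [Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023] and for periodic kernels on grids [Beaglehole et al., 2023]. Medvedev et al. [2024] treat the Gaussian kernel on the sphere under a Gaussian design ansatz. The closest distribution-free result is that of Holzmüller [2021]: with $p\ge n$ features in general position, the ridgeless variance is at least $n/(p+1-n)$.

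### 2.2 Quantum Kernels

An encoding $x\mapsto\rho_x$ into density matrices defines the kernel $\mathrm{Tr}[\rho_x\rho_z]$. A circuit $V(x)$ on $s$ qubits gives the fidelity kernel
$$k_B(x,z)=|\langle0^s|V(z)^\dagger V(x)|0^s\rangle|^2 .$$
The separable global encoding of Tomasi et al. [2026] applies $V(x)$ to $q$ registers and yields the *Local-Global kernel*
$$k=a_Lk_B+a_Gk_B^q,\qquad a_L,a_G\ge0,\quad a_L+a_G>0. \tag{1}$$
For $q=1$ this is the plain fidelity kernel, up to scale. Earlier, Peters and Schuld [2023] exhibited benign overfitting in quantum Fourier models with equally spaced inputs.

We say that $V$ has *light cones of size $w$* if there are sets of qubits $C_1,\dots,C_s$, independent of $x$, such that:

- each $C_i$ has at most $w$ elements, and each qubit lies in at most $w$ of the sets;
- $V(x)OV(x)^\dagger$ acts only on $C_i$ whenever $O$ acts only on qubit $i$.

Products of single-qubit gates have $w=1$. A fixed layout of $\ell$ layers of disjoint two-qubit gates has $w\le2^\ell$, and every circuit has $w\le s$. The gates may be arbitrary measurable functions of $x$, so data re-uploading and classical preprocessing are covered.

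## 3 Limits of Benign Overfitting with Quantum Kernels

Below, $c$ and $C$ denote positive universal constants, and $P_S$ is the orthogonal projection onto $S$.

### 3.1 Local-Global Decompositions

A subspace $S\subset\mathcal H$ splits any kernel into two positive semidefinite kernels,
$$k(x,z)=\langle P_S\phi(x),P_S\phi(z)\rangle+\langle P_{S^\perp}\phi(x),P_{S^\perp}\phi(z)\rangle .$$
For a quantum kernel, the first term depends on only $\dim S$ observables and plays the local role. The next definition measures how well the second term serves as a spike.

**Definition 3.1 (Local-Global defect).** Let $S$ be finite-dimensional, and let $\mathcal G$ be a measurable set on which $\phi(x)\notin S$. Put $e(x)=P_{S^\perp}\phi(x)/\|P_{S^\perp}\phi(x)\|$ on $\mathcal G$ and $e(x)=0$ elsewhere. Define
$$\Delta(S,\mathcal G)=\frac{\dim S}{n}+n\,\mathbb E\langle e(x),e(z)\rangle^2+\mu(\mathcal G^c),\qquad D_n=\inf_{S,\mathcal G}\Delta(S,\mathcal G).$$

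**Theorem 3.2 (Benign kernels are Local-Global).** For every bounded kernel and all $\mu$, $f^\star$, $n\ge1$ and $\lambda\ge0$,
$$D_n\le C\kappa\,\mathcal E_n .$$

Lower bounds on the error thus reduce to showing that no small subspace leaves a spiky remainder.

### 3.2 Shallow Encodings

**Theorem 3.3 (Limit on accuracy).** Let $V$ be a circuit on $s$ qubits with light cones of size $w$. Let $k$ be the kernel (1), with any $q\ge1$ and any weights, and put $\chi=\mathbb E\,k_B(x,z)^{2q}$. For all $\mu$, $f^\star$, $n\ge1$ and $\lambda\ge0$,
$$\mathcal E_n\ \ge\ \frac{c}{\kappa\,w^6\,4^w}\cdot\frac{\chi}{1+\log(1/\chi)}\cdot\frac1{\sqrt s}.$$

The number $\chi$ is the second moment of the global term, so concentration near zero means that $\chi$ is small. At constant depth, error $o(1/\sqrt s)$ is possible only if $\chi\to0$. In particular, rescaling the inputs to keep $\chi$ bounded below imposes an error floor that holds at every sample size.

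The bound depends on $q$ only through $\chi$. Letting $q\to\infty$ gives a classical statement.

**Corollary 3.4 (Gaussian kernel).** Let $k(x,z)=\exp(-\|x-z\|^2/\gamma^2)$ on $\mathbb R^d$ and $\chi=\mathbb E\,k(x,z)^2$. For all $\mu$, $f^\star$, $n\ge1$ and $\lambda\ge0$,
$$\mathcal E_n\ge\frac{c\,\chi}{\kappa\,(1+\log(1/\chi))\sqrt d}.$$
If $\gamma$ is at least a median of $\|x-z\|$, then $\mathcal E_n\ge c/(\kappa\sqrt d)$.

On the sphere and for product distributions, the known variance bounds for inner-product kernels reach $d^{-1/2}$ at the sample sizes $n\asymp d^{j+1/2}$, $j$ an integer [Liang et al., 2020; Barzilai and Shamir, 2024]. For the Gaussian kernel at such bandwidths, the corollary shows that no distribution and no sample size does better.

The argument also covers ground states, a common form of quantum data.

**Corollary 3.5 (Gapped ground states).** Let $k$ be the fidelity kernel of the nondegenerate ground states of Hamiltonians that lie in a fixed linear space of dimension $p$. Suppose that the spectral width of each Hamiltonian is at most $J$ times its gap. For all $\mu$, $f^\star$, $n\ge1$ and $\lambda\ge0$,
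$$\mathcal E_n\ge\frac{c\,\mathbb E\,k(x,z)^2}{\kappa J\sqrt p}.$$

### 3.3 Product and Entangled Global Encodings

We now allow any amount of concentration and count the registers. Let $\mathcal X=\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and
$$V(x)=\exp\Big(-i\sum_{a=1}^dx_aH_a\Big),$$
where the $H_a$ are commuting Hermitian matrices with integer eigenvalues. *Angle encoding* uses $d$ qubits and $H_a=(I+X_a)/2$, with $X_a$ the Pauli matrix on qubit $a$.

An initial state $\tau$ of $q$ registers gives the kernel
$$k_\tau(x,z)=\mathrm{Tr}[\rho_x\rho_z],\qquad \rho_x=V(x)^{\otimes q}\,\tau\,(V(x)^\dagger)^{\otimes q}.$$
We call $k_\tau$ a *product-state kernel* if $\tau=\tau_1\otimes\dots\otimes\tau_q$, with pure or mixed factors. A maximally mixed factor contributes only a constant, so (1) is a nonnegative combination of two product-state kernels.

**Theorem 3.6 (Limit on resolution).** There is $c_V>0$, depending only on $V$, such that (a) and (b) hold for all $\mu$, $f^\star$, $n$, $q$ and $\lambda\ge0$.

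(a) Every nonnegative combination of product-state kernels satisfies $\mathcal E_n\ge c_V\kappa^{-1}\min\{1,n/q^{d/2}\}$.

(b) Every nonnegative combination of arbitrary kernels $k_\tau$ satisfies $\mathcal E_n\ge c_V\kappa^{-1}\min\{1,n/q^{d}\}$.

For the converse, take angle encoding, a fixed $\mu$ with bounded density and a fixed $f^\star\in L^2(\mu)$.

(c) If $q_n/n^{2/d}\to\infty$, then $\mathcal E_n\to0$ for a combination of two product-state kernels and some ridges $\lambda_n\to0$.

(d) If $q_n/n^{1/d}\to\infty$, then $\mathcal E_n\to0$ for the fidelity kernel of one entangled pure state and some ridges $\lambda_n\to0$.

In quantum metrology, $q$ independent probes resolve a phase to $q^{-1/2}$, the standard quantum limit. Entangled probes reach $q^{-1}$, the Heisenberg limit [Giovannetti et al., 2006]. The thresholds above are the points at which these resolutions fall below the sample spacing $n^{-1/d}$.

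The lower bounds include exact interpolation. In (c) and (d) the training error tends to zero but need not equal zero. Part (a) concerns sums of kernels, and makes no claim about the kernel of a classically correlated mixed state.

### 3.4 Theoretical Analysis

**Sketch of proof.** For Theorem 3.2, split a sample into two halves. Small test error makes the inverse Gram matrix almost diagonal, so the two halves span almost orthogonal subspaces. By independence, the *expected* projection onto the span of one half has small Hilbert-Schmidt norm. A reweighting of the features, defined by a fixed-point equation, turns this into a subspace $S$ with a spiky remainder (Appendix A).

For the two limits, suppose that each feature is annihilated by an operator $H_x$ from a fixed linear space $\mathcal L$ of dimension $p$. Then $H_xe(x)$ lies in the fixed space $\mathcal LS$, of dimension at most $p\dim S$. If $H_x$ is a well-conditioned Hamiltonian with ground state $\phi(x)$, then $e(x)$ either overlaps $\mathcal LS$ or is close to $\phi(x)$. The first case contradicts spikiness unless $\Delta\gtrsim p^{-1/2}$, and the second forces the kernel itself to concentrate (Appendix B).

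For shallow circuits we construct such Hamiltonians with $p=O(s)$ and with a condition number that does not grow with the number of qubits (Appendix C). For periodic encodings, frequency shifts take their place (Appendix D). Appendix E proves the upper bounds.

**Comparison with earlier work.** Counting features cannot give either limit. A kernel on $s$ qubits can have $4^s$ features, so the bound of Holzmüller [2021] is exponentially small for polynomial $n$. Likewise, the angle-encoding kernel $k_B^q$ has $(2q+1)^d$ features, far more than $n$ throughout the range $n^{1/d}\ll q\lesssim n^{2/d}$ excluded by Theorem 3.6(a).

Several ingredients come from other subjects. The reweighting is a regularized version [Pascal et al., 2014] of the fixed point of Tyler [1987] and Forster [2002]. Parent Hamiltonians built from light cones are standard in circuit lower bounds; see Anshu et al. [2023]. Enlarging a subspace by a small family of operators appears in the viable sets of Landau et al. [2015] and in displacement-rank bounds on singular values [Beckermann and Townsend, 2017].

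## 4 Examples

One family of kernels shows that the limit on accuracy is sharp, and that it fails without bounded light cones.

**Proposition 4.1.** Let $\mu$ be uniform on $M$ points, $f^\star=1$, and $k(x,z)=a+(1-a)\mathbf 1\{x=z\}$ with $1/4\le a<1$. For $n=\lceil\sqrt M\rceil$, ridgeless regression has $\mathcal E_n\le12/\sqrt M$.

*Proof.* The estimator interpolates the mean label at each of the $m$ distinct training inputs. Its residual at $x_1$ vanishes unless $x_1$ is repeated, which has probability at most $n/M$.

The test input has been seen with probability at most $n/M$. Otherwise the prediction is the sum of the $m$ mean labels divided by $m+b$, where $b=(1-a)/a\le3$. Its mean squared error is at most $(b^2+m)/(m+b)^2\le3/m$.

Finally, $n-m$ is at most the number of colliding pairs, so Markov's inequality gives $\mathbb P(m<n/2)\le n/M$. Hence $\mathcal E_n\le3n/M+6/n\le12/\sqrt M$. ∎

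The following three kernels have this form, and all have $\chi\ge1/16$.

| Inputs | Encoding | $a$ | Error |
|---|---|---|---|
| $x\in\{1,\dots,s\}$ | qubit $x$ in $\lvert+\rangle$, the others in $\lvert0\rangle$ | $1/4$ | $O(s^{-1/2})$ |
| basis vectors of $\mathbb R^d$ | Gaussian kernel, $\gamma=\sqrt2$ | $1/e$ | $O(d^{-1/2})$ |
| $x\in\{0,1\}^{s-1}$ | $(\lvert0\rangle\lvert0^{s-1}\rangle+\lvert1\rangle\lvert x\rangle)/\sqrt2$ | $1/4$ | $O(2^{-s/2})$ |

The first two rows match Theorem 3.3 and Corollary 3.4. The third gives the exponential separation, and shows that an exponential dependence on $w$ is unavoidable.

## 5 Conclusion

The Local-Global form is the only way in which kernel ridge or ridgeless regression with a bounded, sample-independent kernel can overfit benignly. This turns lower bounds into questions about the encoded states. At constant depth and fixed layout, error below order $1/\sqrt s$ requires concentration. With periodic encodings on independent registers, benign overfitting requires $q\gg n^{2/d}$. Entanglement improves the first limit exponentially and the second quadratically. Our results do not cover finite measurement budgets or kernels trained on the same sample.

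## References

- A. Anshu, N. Breuckmann, C. Nirkhe. NLTS Hamiltonians from good quantum codes. STOC, 2023.
- P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. PNAS, 2020.
- P. Bartlett, A. Montanari, A. Rakhlin. Deep learning: a statistical viewpoint. Acta Numerica, 2021.
- D. Barzilai, O. Shamir. Generalization in kernel regression under realistic assumptions. ICML, 2024.
- D. Beaglehole, M. Belkin, P. Pandit. On the inconsistency of kernel ridgeless regression in fixed dimensions. SIAM J. Math. Data Sci., 2023.
- B. Beckermann, A. Townsend. On the singular values of matrices with displacement structure. SIAM J. Matrix Anal. Appl., 2017.
- S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. COLT, 2022.
- A. Canatar, E. Peters, C. Pehlevan, S. Wild, R. Shaydulin. Bandwidth enables generalization in quantum kernel models. TMLR, 2023.
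- C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254, 2026.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci., 2002.
- V. Giovannetti, S. Lloyd, L. Maccone. Quantum metrology. Phys. Rev. Lett., 2006.
- M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. NeurIPS, 2023.
- V. Havlíček et al. Supervised learning with quantum-enhanced feature spaces. Nature, 2019.
- D. Holzmüller. On the universality of the double descent peak in ridgeless regression. ICLR, 2021.
- K. Kamisoyama, L. Nagano, K. Terashi. Double descent in quantum kernel ridge regression. arXiv:2604.17202, 2026.
- Z. Landau, U. Vazirani, T. Vidick. A polynomial time algorithm for the ground state of one-dimensional gapped local Hamiltonians. Nature Physics, 2015.
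- T. Liang, A. Rakhlin, X. Zhai. On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels. COLT, 2020.
- M. Medvedev, G. Vardi, N. Srebro. Overfitting behaviour of Gaussian kernel ridgeless regression: varying bandwidth or dimensionality. NeurIPS, 2024.
- F. Pascal, Y. Chitour, Y. Quek. Generalized robust shrinkage estimator and its application to STAP detection problem. IEEE Trans. Signal Process., 2014.
- E. Peters, M. Schuld. Generalization despite overfitting in quantum machine learning models. Quantum, 2023.
- A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. COLT, 2019.
- M. Schuld, N. Killoran. Quantum machine learning in feature Hilbert spaces. Phys. Rev. Lett., 2019.
- S. Thanasilp, S. Wang, M. Cerezo, Z. Holmes. Exponential concentration in quantum kernel methods. Nature Communications, 2024.
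- J. Tomasi, S. Anthoine, H. Kadri. Benign overfitting with quantum kernels. UAI, 2026. arXiv:2503.17020.
- D. Tyler. A distribution-free M-estimator of multivariate scatter. Ann. Statist., 1987.

---

# Supplementary Material

We write $\|\cdot\|_F$ for the Hilbert-Schmidt norm and $\preceq$ for the positive semidefinite order.

## A Proof of the Inverse Theorem

### A.1 Auxiliary Results

**Lemma A.1.** For $b\in\mathbb R$ and $\alpha\in\mathbb R^n$,
$$\mathbb E\min\{1,(b+\langle\alpha,\xi\rangle)^2\}\ge\frac{\min\{1,\|\alpha\|^2\}}{16\kappa}.$$

*Proof.* Let $Z=\langle\alpha,\xi\rangle$, and let $Z'$ be an independent copy. Then $\mathbb E(Z-Z')^2=2\|\alpha\|^2$ and $\mathbb E(Z-Z')^4\le4\kappa\|\alpha\|^4$. By the Paley-Zygmund inequality, $(Z-Z')^2\ge\|\alpha\|^2$ with probability at least $1/(4\kappa)$. Now take expectations in
$$\min\{1,(Z-Z')^2\}\le2\min\{1,(b+Z)^2\}+2\min\{1,(b+Z')^2\}.\qquad∎$$

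**Lemma A.2.** Let $\Phi_1,\dots,\Phi_N$ be linearly independent vectors with inverse Gram matrix $G$, and put $v_i=\sum_{j\ne i}G_{ij}^2/G_{ii}^2$. Let $P_{\mathcal I}$ project onto $\mathrm{span}\{\Phi_i:i\in\mathcal I\}$. For disjoint index sets $\mathcal I,\mathcal J$,
$$\mathrm{Tr}(P_{\mathcal I}P_{\mathcal J})\le3\sum_{i=1}^N\min\{1,v_i\}.$$

*Proof.* Enlarging $\mathcal J$ can only increase the trace, so assume that $\mathcal I,\mathcal J$ partition the indices. Work in the span of all the vectors. The dual basis has Gram matrix $G$. Let $Q_{\mathcal I}$ project onto the span of the dual vectors indexed by $\mathcal I$. Then $Q_{\mathcal I}=I-P_{\mathcal J}$ and $Q_{\mathcal J}=I-P_{\mathcal I}$, so
$$\mathrm{Tr}(Q_{\mathcal I}Q_{\mathcal J})=\mathrm{Tr}(P_{\mathcal I}P_{\mathcal J}).$$

Delete the indices with $v_i>1$, leaving sets $\mathcal I',\mathcal J'$. Each deletion lowers the trace on the left by at most $1$. Normalize the remaining dual vectors to unit vectors $b_i$, with Gram matrix $I+\Xi$. The arithmetic-geometric mean inequality gives
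$$\|\Xi\|_F^2=\sum_{\substack{i,j\in\mathcal I'\cup\mathcal J'\\ i\ne j}}\frac{G_{ij}^2}{G_{ii}G_{jj}}\le\sum_{i\in\mathcal I'\cup\mathcal J'}v_i .$$

Put $F_{\mathcal I'}=\sum_{i\in\mathcal I'}b_ib_i^*$ and $T_{\mathcal I'}=\min\{F_{\mathcal I'},1\}^{1/2}$, and likewise for $\mathcal J'$. The nonzero eigenvalues of $F_{\mathcal I'}$ are those of $I+\Xi_{\mathcal I'\mathcal I'}$. Since $|1-\sqrt{\min\{t,1\}}|\le|1-t|$ for $t\ge0$,
$$\|Q_{\mathcal I'}-T_{\mathcal I'}\|_F\le\|\Xi_{\mathcal I'\mathcal I'}\|_F,$$
and the same holds for $\mathcal J'$. Moreover,
$$\|T_{\mathcal I'}T_{\mathcal J'}\|_F^2\le\mathrm{Tr}(F_{\mathcal I'}F_{\mathcal J'})=\|\Xi_{\mathcal I'\mathcal J'}\|_F^2.$$
The operators $Q$ and $T$ are contractions, so
$$\|Q_{\mathcal I'}Q_{\mathcal J'}\|_F\le\|\Xi_{\mathcal I'\mathcal J'}\|_F+\|\Xi_{\mathcal I'\mathcal I'}\|_F+\|\Xi_{\mathcal J'\mathcal J'}\|_F\le\sqrt3\,\|\Xi\|_F .$$
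Square this inequality and add the number of deleted indices. ∎

### A.2 Proof of Theorem 3.2

The vector $k(x,X)$ lies in the range of $K$, so predictions converge to the ridgeless ones as $\lambda\downarrow0$. By bounded convergence, so does $\mathcal E_n$. Since $D_n$ does not depend on $\lambda$, we may assume $\lambda>0$.

Define
$$v=\mathbb E\min\{1,\|(K+\lambda I)^{-1}k(x,X)\|^2\},\qquad \eta=\mathbb E\big(\lambda[(K+\lambda I)^{-1}]_{11}\big)^2 .$$
The vector of training residuals is $\lambda(K+\lambda I)^{-1}Y$, and $\lambda(K+\lambda I)^{-1}\preceq I$. Applying Lemma A.1 conditionally on the inputs gives
$$v+\eta\le16\kappa\,\mathcal E_n. \tag{2}$$

**Step 1: the expected projection is small.** Draw $n+1$ inputs. In $\mathcal H\oplus\mathbb R^{n+1}$ put $\Phi_i=\phi(x_i)\oplus\sqrt\lambda\,\mathbf e_i$, where $\mathbf e_i$ is the standard basis. Let $G$ be the inverse Gram matrix of these vectors. By block inversion, the estimator trained without point $i$ gives label $j$ the weight $-G_{ij}/G_{ii}$ at $x_i$. Hence $\mathbb E\min\{1,v_i\}=v$ in Lemma A.2.

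Put $m=\lceil n/2\rceil$, $\mathcal I=\{1,\dots,m\}$ and $\mathcal J=\{m+1,\dots,2m\}$. Let $\Pi_{\mathcal I}$ and $\Pi_{\mathcal J}$ be the compressions of $P_{\mathcal I}$ and $P_{\mathcal J}$ to $\mathcal H$. The two groups of vectors use disjoint coordinates of $\mathbb R^{n+1}$, so $\mathrm{Tr}(P_{\mathcal I}P_{\mathcal J})=\mathrm{Tr}(\Pi_{\mathcal I}\Pi_{\mathcal J})$. The compressions are i.i.d. Their mean $\bar\Pi$ therefore satisfies
$$\|\bar\Pi\|_F^2\le3(n+1)v\le6nv. \tag{3}$$

**Step 2: reweighting.** There is a measurable function $g\ge\lambda$ with
$$g(x)=\lambda+\langle\phi(x),A\phi(x)\rangle,\qquad A=(I+\Sigma)^{-1},\qquad\Sigma=m\,\mathbb E\frac{\phi(x)\phi(x)^*}{g(x)} .$$
Indeed, the right side of the first equation is monotone increasing in $g$, and lies between $\lambda$ and $\lambda+k(x,x)$. Iteration from $\lambda+k(x,x)$ thus gives a decreasing sequence. Its limit is a fixed point, since dominated convergence makes the corresponding operators $\Sigma$ converge in trace norm.

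Put $u(x)=A^{1/2}\phi(x)/\sqrt{g(x)}$, $L=I-A$ and $\theta=\|L\|_F^2$. Then
$$0\preceq L\preceq I,\qquad L=A^{1/2}\Sigma A^{1/2}=m\,\mathbb E\,u(x)u(x)^*,\qquad\|u(x)\|^2+\frac\lambda{g(x)}=1. \tag{4}$$

**Step 3: $\theta\le24nv$.** Let $\hat A=A\oplus I$ and $\hat L=L\oplus0=I-\hat A$. By (4), the vectors $U_i=\hat A^{1/2}\Phi_i/\sqrt{g(x_i)}$, $i\le m$, have unit norm. Let $\mathsf U$ be an isometry from $\mathbb R^m$ onto their span, and put $P'=\mathsf U\mathsf U^*$.

The range of $P_{\mathcal I}$ is that of $\hat A^{-1/2}\mathsf U$. Therefore
$$\mathrm{Tr}(P_{\mathcal I}\hat A)=\mathrm{Tr}\big[(\mathsf U^*\hat A^{-1}\mathsf U)^{-1}\big]\le\mathrm{Tr}(\mathsf U^*\hat A\mathsf U)=\mathrm{Tr}(P'\hat A).$$
For the inequality, diagonalize $\mathsf U^*\hat A^{-1}\mathsf U$ and use $\langle b,\hat Ab\rangle\langle b,\hat A^{-1}b\rangle\ge1$ for unit vectors $b$. Both projections have rank $m$, so
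$$\mathrm{Tr}(\Pi_{\mathcal I}L)=\mathrm{Tr}(P_{\mathcal I}\hat L)\ge\mathrm{Tr}(P'\hat L).$$

Let $F=\sum_{i\le m}U_iU_i^*$. Since $t-t^2/4\le1$, we have $P'\succeq F-F^2/4$. For $i\ne j$ we have $\langle U_i,U_j\rangle=\langle u(x_i),u(x_j)\rangle$, so (4) and independence give
$$\mathbb E\,\mathrm{Tr}(F\hat L)=\theta,\qquad\mathbb E\,\mathrm{Tr}(F^2\hat L)=\theta+\frac{m-1}m\mathrm{Tr}L^3\le2\theta .$$
Thus $\theta/2\le\mathrm{Tr}(\bar\Pi L)\le\|\bar\Pi\|_F\sqrt\theta$. Together with (3), this proves $\theta\le24nv$.

**Step 4: the decomposition.** Let $S$ be spanned by the eigenvectors of $L$ with eigenvalue above $1/2$. Then $r=\dim S\le4\theta$. Put $\psi(x)=P_{S^\perp}\phi(x)$ and $\mathcal G=\{x:\|\psi(x)\|^2\ge g(x)/2\}$. On $S^\perp$ we have $\Sigma=L(I-L)^{-1}\preceq2L$. Hence
$$\mathbb E\langle e(x),e(z)\rangle^2\le4\,\mathbb E\frac{\langle\psi(x),\psi(z)\rangle^2}{g(x)g(z)}=\frac{4\|\Sigma P_{S^\perp}\|_F^2}{m^2}\le\frac{64\theta}{n^2}. \tag{5}$$

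By (4), $1\le\lambda/g+\|P_Su\|^2+\|\psi\|^2/g$. Outside $\mathcal G$, one of the first two terms exceeds $1/4$. Since $\mathbb E\|P_Su\|^2=\mathrm{Tr}(P_SL)/m\le r/m$,
$$\mu(\mathcal G^c)\le\frac{32\theta}n+16\,\mathbb E(\lambda/g)^2. \tag{6}$$

**Step 5: the ridge is small compared with $g$.** On the $n$ training inputs, put $\mathsf D=\mathrm{diag}(g(x_i))$ and $M=\mathsf D^{-1/2}(K+\lambda I)\mathsf D^{-1/2}$. From $I\preceq P_S+2A$ and (4),
$$M\preceq M_S+2(I+\Xi).$$
Here $M_S$ has rank at most $r$, and $\Xi$ has zero diagonal and off-diagonal entries $\langle u(x_i),u(x_j)\rangle$. In particular, $\mathbb E\|\Xi\|_F^2\le n^2\theta/m^2\le4\theta$.

Let $Q$ be the spectral projection of $M$ for the eigenvalues above $4$. By the min-max principle, its rank is at most $r+\|\Xi\|_F^2$. Exchangeability then gives $\mathbb EQ_{11}\le8\theta/n$. Since $M^{-1}\succeq(I-Q)/4$,
$$\lambda[(K+\lambda I)^{-1}]_{11}=\frac\lambda{g(x_1)}(M^{-1})_{11}\ge\frac14\Big(\frac\lambda{g(x_1)}-Q_{11}\Big).$$
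As $0\le Q_{11}\le1$, it follows that $\mathbb E(\lambda/g)^2\le32\eta+16\theta/n$.

Combining this with (5) and (6) yields $\Delta(S,\mathcal G)\le356\,\theta/n+512\,\eta$. Step 3 and (2) complete the proof. ∎

## B Lower Bounds from Annihilating Operators

The defect depends only on the kernel and on $\mu$. We may therefore realize the features in any finite-dimensional complex Hilbert space that reproduces $k$, and identify $\mathcal H$ with their real span.

**Lemma B.1.** Fix $(S,\mathcal G)$ with defect $\Delta$. Let $W_0$ be a complex subspace of dimension at most $R$, and $\mathcal L$ a complex space of operators of dimension at most $p$. There is a subspace $W\supset W_0$ such that:

(i) if $x\in\mathcal G$, $M\in\mathcal L$ and $M\phi(x)\in W_0$, then $Me(x)\in W$;

(ii) $\mathbb E\|P_We(x)\|^2\le\sqrt{R\Delta/n+p\Delta^2}$.

*Proof.* Take $W=W_0+\mathrm{span}\{Mb:M\in\mathcal L,\ b\in S\}$, which has dimension at most $R+pn\Delta$. Part (i) holds because $e(x)$ is a multiple of $\phi(x)-P_S\phi(x)$.

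For (ii), the operator $\Gamma=\mathbb E\,e(x)e(x)^*$ satisfies $\|\Gamma\|_F^2=\mathbb E\langle e(x),e(z)\rangle^2\le\Delta/n$. By Cauchy-Schwarz, $\mathrm{Tr}(P_W\Gamma)\le\sqrt{\dim W}\,\|\Gamma\|_F$. ∎

**Lemma B.2.** Let $k_1\ge k_2$ pointwise be the fidelity kernels of pure states $\rho^1_x$ and $\rho^2_x$. Let $k=a_1k_1+a_2k_2$ with nonnegative weights, not both zero, and put $\chi=\mathbb E\,k_2(x,z)^2$. Suppose that $z_0\in\mathcal X$ and $\mathcal A\subset\mathcal X$ satisfy
$$\mathbb E[\mathbf 1_{\mathcal A}(x)\,k_2(x,z_0)^2]\ge\chi/2 .$$
Suppose also that for each $x\in\mathcal A$ there is a pair $(H^1_x,H^2_x)$ of Hermitian operators, taken from a fixed complex linear space of pairs of dimension at most $p$, such that
$$H^j_x\rho^j_x=0,\qquad I-\rho^j_x\preceq H^j_x\preceq JI\qquad(j=1,2),$$
where $p,J\ge1$. Then $D_n\ge\chi/(54J\sqrt p)$.

*Proof.* Use the features $\phi(x)=\sqrt{a_1}\rho^1_x\oplus\sqrt{a_2}\rho^2_x$, and fix $(S,\mathcal G)$ with defect $\Delta$.

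If $S=0$, then $\langle e(x),e(z)\rangle\ge k_2(x,z)$ on $\mathcal G\times\mathcal G$. This gives $\Delta\ge\chi-2\Delta$, which suffices. We may thus assume $\dim S\ge1$, so that $1/n\le\Delta$.

Let $Q_x$ project onto the span of $\rho^1_x\oplus0$ and $0\oplus\rho^2_x$. For $x\in\mathcal A$, let $\mathbf H_x$ act on the $j$th summand by $O\mapsto H^j_xO+OH^j_x$. Its eigenvalues on that summand are the sums of two eigenvalues of $H^j_x$. Hence
$$\mathbf H_x\phi(x)=0,\qquad I-Q_x\preceq\mathbf H_x\preceq2JI .$$
Apply Lemma B.1 with $\mathcal L$ the span of the $\mathbf H_x$ and $W_0$ the two-dimensional range of $Q_{z_0}$.

Fix $x\in\mathcal A\cap\mathcal G$, and write $e=e(x)$, $e_0=Q_xe$ and $e_1=e-e_0$. Since $\mathbf H_xe\in W$,
$$\langle e,\mathbf H_xe\rangle\le\|P_We\|\,\|\mathbf H_xe\|\le\|P_We\|\sqrt{2J\langle e,\mathbf H_xe\rangle}.$$
Therefore $\|e_1\|^2\le\langle e,\mathbf H_xe\rangle\le2J\|P_We\|^2$.

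Next, $k_1\ge k_2$ implies $\|Q_{z_0}e_0\|\ge k_2(x,z_0)\|e_0\|$. Using $1\le\|e_0\|+\|e_1\|$ and $k_2\le1$, we obtain
$$k_2(x,z_0)\le\|Q_{z_0}e_0\|+\|e_1\|\le\|P_We\|+2\|e_1\|\le\sqrt{15J}\,\|P_We\| .$$
Square this and integrate over $\mathcal A\cap\mathcal G$. By Lemma B.1(ii) and $1/n\le\Delta$,
$$\frac\chi2\le\Delta+15J\sqrt{2\Delta/n+p\Delta^2}\le27J\sqrt p\,\Delta .\qquad∎$$

**Proof of Corollary 3.5.** Subtract the ground energy from each Hamiltonian and divide by its gap. The resulting operators lie in a space of dimension at most $p+1$. Apply Lemma B.2 with $k_1=k_2=k$, $\mathcal A=\mathcal X$, and a point $z_0$ such that $\mathbb E\,k(x,z_0)^2\ge\chi$. Then apply Theorem 3.2. ∎

## C Proof of the Limit on Accuracy

For a circuit $U(x)$ on $t$ qubits with light cones of size $w$, define
$$\Pi_i(x)=U(x)\,|1\rangle\langle1|_i\,U(x)^\dagger,\qquad N_x=\sum_{i=1}^t\Pi_i(x).$$
For fixed $x$, these projections commute. The operator $N_x$ has nonnegative integer spectrum, and its kernel is spanned by $U(x)|0^t\rangle$. Its norm is $t$, which is too large for a sharp use of Lemma B.2. The next lemma lets us precondition it.

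**Lemma C.1.** If $|\langle0^t|U(z)^\dagger U(x)|0^t\rangle|^2\ge e^{-\Lambda}$, then $N_z\preceq2w^2N_x+2w^4\Lambda I$.

*Proof.* The operators $Q_i=U(x)^\dagger\Pi_i(z)U(x)$ are commuting projections. If $C_j\cap C_i=\emptyset$, then $Q_i$ commutes with every operator on qubit $j$. So $Q_i$ acts only on $F_i=\{j:C_j\cap C_i\ne\emptyset\}$. Each $F_i$ has at most $w^2$ elements, and each qubit lies in at most $w^2$ of these sets.

Put $\delta_i=\langle0^t|Q_i|0^t\rangle$, and let $Z_i$ project the qubits of $F_i$ onto the all-zero state. Then $Z_iQ_iZ_i=\delta_iZ_i$. For every vector $b$ we thus have $\|Q_ib\|\le\sqrt{\delta_i}\|b\|+\|(I-Z_i)b\|$. Since $I-Z_i\preceq\sum_{j\in F_i}|1\rangle\langle1|_j$,
$$\sum_iQ_i\preceq2\Big(\sum_i\delta_i\Big)I+2w^2\sum_j|1\rangle\langle1|_j . \tag{7}$$

Each $F_i$ meets at most $w^4$ of the sets $F_j$, itself included. Greedy coloring splits the indices into at most $w^4$ classes, each with pairwise disjoint sets $F_i$. For any class $\mathcal C$,
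$$e^{-\Lambda}\le\langle0^t|\prod_i(I-Q_i)|0^t\rangle\le\langle0^t|\prod_{i\in\mathcal C}(I-Q_i)|0^t\rangle=\prod_{i\in\mathcal C}(1-\delta_i).$$
Hence $\sum_i\delta_i\le w^4\Lambda$. Substitute this in (7) and conjugate by $U(x)$. ∎

**Proof of Theorem 3.3.** Choose $z_0$ with $\mathbb E\,k_B(x,z_0)^{2q}\ge\chi$, and put
$$\Lambda=1+\log(1/\chi),\qquad\mathcal A=\{x:k_B(x,z_0)^q\ge e^{-\Lambda}\},\qquad T=2w^2\Lambda .$$
Then $\mathbb E[\mathbf 1_{\mathcal A}(x)k_B(x,z_0)^{2q}]\ge\chi-e^{-2\Lambda}\ge\chi/2$.

Let $U$ be either $V$ or $V^{\otimes q}$. Both have light cones of size $w$, and for $x\in\mathcal A$ both give fidelity at least $e^{-\Lambda}$ between $x$ and $z_0$. Lemma C.1 gives $N_{z_0}+T\preceq2w^2(N_x+T)$, and the same with $x$ and $z_0$ exchanged. The fixed operator $\mathsf R=(N_{z_0}+T)^{-1}$ therefore satisfies
$$\frac1{2w^2}(N_x+T)^{-1}\preceq\mathsf R\preceq2w^2(N_x+T)^{-1}. \tag{8}$$

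Define
$$H_x=2w^2(T+1)\sum_i\Pi_i(x)\,\mathsf R\,\Pi_i(x).$$
This operator annihilates the encoded state $\rho_x$. Since the $\Pi_i(x)$ commute with $N_x$,
$$\sum_i\Pi_i(x)(N_x+T)^{-1}\Pi_i(x)=N_x(N_x+T)^{-1},$$
which lies between $(I-\rho_x)/(T+1)$ and $I$. By (8),
$$I-\rho_x\preceq H_x\preceq4w^4(T+1)I\preceq12w^6\Lambda I .$$

It remains to count dimensions. For $i\le s$, expand $V(x)|1\rangle\langle1|_iV(x)^\dagger=\sum_P\pi_{i,P}(x)P$ over the at most $4^w$ Pauli strings on $C_i$. Every copy of $V$ has the same coefficients. So the pair of operators $H_x$ for $V$ and $V^{\otimes q}$ is a linear combination of fixed pairs, with coefficients $\pi_{i,P}(x)\pi_{i,P'}(x)$. There are at most $s\,16^w$ such coefficients, whatever the value of $q$.

Lemma B.2 with $k_1=k_B$ and $k_2=k_B^q$ now gives
$$D_n\ge\frac{\chi}{648\,w^6\,4^w\Lambda\sqrt s}.$$
Theorem 3.2 completes the proof. ∎

**Proof of Corollary 3.4.** Take $V(x)=\bigotimes_{a\le d}\exp(-ix_aX_a/(\gamma\sqrt q))$, so that $s=d$ and $w=1$. As $q\to\infty$,
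$$k_B(x,z)^q=\prod_a\cos^{2q}\!\Big(\frac{x_a-z_a}{\gamma\sqrt q}\Big)\longrightarrow e^{-\|x-z\|^2/\gamma^2}.$$
Apply Theorem 3.3 with $a_L=0$ and $a_G=1$. For $\lambda>0$, both $\mathcal E_n$ and $\chi$ converge by bounded convergence. The case $\lambda=0$ follows by letting $\lambda\downarrow0$, as in Appendix A.2. If $\gamma$ is at least a median distance, then $\chi\ge e^{-2}/2$. ∎

## D Proof of the Limit on Resolution

We prove Theorem 3.6(a) and (b). Let $P_\nu$ be the joint spectral projections of $H_1,\dots,H_d$. Let $\Omega\subset\mathbb Z^d$ be the finite symmetric set of differences of joint eigenvalues. One register in the state $\tau_j$ has kernel
$$\sum_{\nu,\nu'}\|P_\nu\tau_jP_{\nu'}\|_F^2\;e^{i(\nu-\nu')\cdot(x-z)} .$$
Its Fourier coefficients are nonnegative, symmetric and supported in $\Omega$.

The same formula on $q$ registers shows that every kernel in the theorem has the form $k(x,z)=\sum_\omega\hat k(\omega)e^{i\omega\cdot(x-z)}$, with $\hat k\ge0$ supported on sums of $q$ elements of $\Omega$. We use the features $\phi(x)=(\hat k(\omega)^{1/2}e^{i\omega\cdot x})_\omega$, indexed by the support of $\hat k$. Put $b=\sum_{\nu\in\Omega}\|\nu\|_\infty$.

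**Lemma D.1.** Let $k$ be a nonnegative combination of product-state kernels, and let $h\ge1$ be an integer. If $\|\omega\|_\infty>2hb$, then
$$\hat k(\omega)\le e^{-h^2/q}\sum_{\nu\in\Omega\setminus\{0\}}\hat k(\omega-2h\nu).$$

*Proof.* The inequality is linear in $\hat k$, so it suffices to treat one product state. After normalization, $\hat k$ is the law of $Z=Z_1+\dots+Z_q$, where the $Z_j\in\Omega$ are independent and symmetric.

For $\nu\ne0$, put $Y_\nu=\#\{j:Z_j=\nu\}-\#\{j:Z_j=-\nu\}$. Then $Y_{-\nu}=-Y_\nu$, and $Z=\sum Y_\nu\nu$, where the sum has one term for each pair $\pm\nu$. Given the unordered pairs $\{Z_j,-Z_j\}$, the variables $Y_\nu$ in this sum are independent simple random walks of length at most $q$.

For a walk $Y$ of length $m\le q$ and an attainable value $y\ge2$,
$$\frac{\mathbb P(Y=y)}{\mathbb P(Y=y-2)}=\frac{m-y+2}{m+y}\le e^{-(y-1)/q}.$$
Multiplying $h$ such ratios gives $\mathbb P(Y=y)\le e^{-h^2/q}\,\mathbb P(Y=y-2h)$ for $y\ge2h$. Conditioning also on the other walks, we obtain
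$$\mathbb P(Z=\omega,\ Y_\nu\ge2h)\le e^{-h^2/q}\,\mathbb P(Z=\omega-2h\nu).$$
If $Z=\omega$ and $\|\omega\|_\infty>2hb$, then $Y_\nu\ge2h$ for some $\nu$. A union bound finishes the proof. ∎

**Proof of Theorem 3.6(a).** Take $h=\lceil\sqrt{2q\log(2|\Omega|)}\rceil$. Let $W_0$ be spanned by the coordinates with $\|\omega\|_\infty\le2hb$. Its dimension is at most $R=(4hb+1)^d=O_V(q^{d/2})$.

For every other $\omega$ in the support of $\hat k$, Lemma D.1 provides $\nu(\omega)\in\Omega\setminus\{0\}$ with
$$\hat k(\omega)\le|\Omega|\,e^{-h^2/q}\,\hat k(\omega-2h\nu(\omega)).$$
Define operators $B_\nu$ by
$$(B_\nu f)_\omega=\Big(\frac{\hat k(\omega)}{\hat k(\omega-2h\nu)}\Big)^{1/2}f_{\omega-2h\nu}\quad\text{if }\nu(\omega)=\nu,$$
with all other coordinates zero. Their ranges are orthogonal, and $\|B_\nu\|^2\le|\Omega|e^{-h^2/q}$. So $B(x)=\sum_\nu e^{2ih\nu\cdot x}B_\nu$ has norm at most $|\Omega|e^{-h^2/(2q)}\le1/2$.

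By construction, $B(x)\phi(x)$ agrees with $\phi(x)$ in every coordinate outside $W_0$. Hence $(I-B(x))\phi(x)\in W_0$. The operators $I-B(x)$ lie in a space of dimension at most $p=|\Omega|$.

Fix $(S,\mathcal G)$ with defect $\Delta$, and apply Lemma B.1. For $x\in\mathcal G$ we have $e(x)-B(x)e(x)\in W$, so $\|P_We(x)\|^2\ge3/4$. Therefore
$$\tfrac34(1-\Delta)\le\sqrt{R\Delta/n+p\Delta^2}. \tag{9}$$
If $\Delta\le1/(4\sqrt p)$, then (9) forces $R\Delta/n\ge1/4$. Thus $D_n\ge\frac14\min\{p^{-1/2},n/R\}$, and Theorem 3.2 applies. ∎

**Proof of Theorem 3.6(b).** Let $W_0$ be the whole feature space, of dimension $R=O_V(q^d)$, and let $\mathcal L=\mathbb CI$. Then (9) holds with $p=1$, and we conclude in the same way. ∎

## E Matching Upper Bounds

**Lemma E.1.** Let $k=k_L+k_G$ be a sum of bounded kernels, with $k_L$ of rank at most $r$ and $k_G(x,x)=1$. Put
$$\delta=\frac rn+n\,\mathbb E\,k_G(x,z)^2,\qquad\beta=\inf_{f_0}\Big\{\frac{\|f_0\|_k^2}n+\mathbb E(f^\star(x)-f_0(x))^2\Big\},$$
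where $f_0$ ranges over the reproducing kernel Hilbert space of $k$. For $0<\lambda\le1$,
$$\mathcal E_n\le C\big(\lambda^2+(\delta+\beta)/\lambda^2\big).$$

*Proof.* Draw $N\in\{n,n+1\}$ inputs. Let $\sigma_i$ and $\sigma_i'$ be the eigenvalues of the Gram matrices $K$ and $K_G$, in decreasing order. For $i>r$, interlacing gives $\sigma_i'\le\sigma_i\le\sigma'_{i-r}$. Treating $\sigma_i<1$ and $\sigma_i\ge1$ separately, we get
$$\mathbb E\sum_i\min\{1,(\sigma_i-1)^2\}\le r+\mathbb E\|K_G-I\|_F^2\le N\delta .$$

Put $G=(K+\lambda I)^{-1}$ and $\Xi=(1+\lambda)G-I$. The eigenvalues of $\Xi$ are $(1-\sigma_i)/(\sigma_i+\lambda)$, so
$$\mathbb E\|\Xi\|_F^2\le N\delta/\lambda^2 .$$
Also $\|Gf_0(X)\|^2\le\|GKG\|\,\|f_0\|_k^2\le\|f_0\|_k^2/(4\lambda)$ and $\|G\|\le1/\lambda$. Hence
$$\mathbb E\|Gf^\star(X)\|^2\le2N\beta/\lambda^2 .$$

For $N=n$, the vector of training residuals is $\lambda GY$. The training error is thus at most
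$$\frac{\lambda^2}n\big(\mathbb E\|Gf^\star(X)\|^2+\mathbb E\|G\|_F^2\big)\le2\beta+2\lambda^2+2\delta .$$

For $N=n+1$, the estimator trained without point $i$ satisfies
$$f^\star(x_i)-\hat f_{-i}(x_i)=\frac{(Gf^\star(X))_i+\sum_{j\ne i}G_{ij}\xi_j}{G_{ii}} .$$
By exchangeability, the event $\Xi_{ii}<-1/2$ has probability at most $4\delta/\lambda^2$. Outside it, $G_{ii}\ge1/4$. Since $|G_{ij}|\le|\Xi_{ij}|$ for $i\ne j$, averaging over $i$ bounds the clipped test error by $(20\delta+32\beta)/\lambda^2$. ∎

**Proof of Theorem 3.6(c) and (d).** By Lemma E.1, it suffices to find kernels with $\delta+\beta\to0$ and to take $\lambda_n=(\delta+\beta)^{1/4}$. Let $M$ bound the density of $\mu$ with respect to the uniform probability measure on $\mathbb T^d$. Put $\ell=\lceil\log n\rceil$, which is at most $q=q_n$ for large $n$.

*Product states.* Here $k_B(x,z)=\prod_a\cos^2((x_a-z_a)/2)$. Take $k_L=k_B^\ell$ and $k_G=k_B^q$. The first is proportional to the kernel of the product state with $\ell$ registers in $|0^d\rangle$ and the others maximally mixed. We have
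$$\mathbb E\,k_G(x,z)^2\le M\Big(2^{-4q}\tbinom{4q}{2q}\Big)^d\le Mq^{-d/2}.$$

*Entangled state.* On $q$ registers, the joint eigenvalues of the encoding form the set $\{0,\dots,q\}^d$. Choose a unit eigenvector $|\nu\rangle$ for each of them. Let $\pi_m$ be the uniform distribution on $\{0,\dots,m\}^d$, and put $F_m(u)=\sum_\nu\pi_m(\nu)e^{-i\nu\cdot u}$. The initial state
$$\sum_\nu\sqrt{\tfrac12(\pi_\ell(\nu)+\pi_q(\nu))}\;|\nu\rangle$$
has fidelity kernel $\frac14|F_\ell+F_q|^2$, evaluated at $x-z$. This equals $\frac34(k_L+k_G)$, where
$$k_L=\tfrac13|F_\ell|^2,\qquad k_G=\tfrac13\big(2\,\mathrm{Re}(F_\ell\overline{F_q})+|F_q|^2\big).$$
The factor $3/4$ is absorbed into the ridge. Both terms have nonnegative Fourier coefficients, so they are kernels. Moreover $k_G(x,x)=1$ and $|k_G|\le|F_q|$. Parseval's identity gives
$$\mathbb E\,k_G(x,z)^2\le M(q+1)^{-d}.$$

*Conclusion.* In both cases $k_L$ has rank $(2\ell+1)^d=o(n)$, so the assumed growth of $q_n$ gives $\delta\to0$.

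At each fixed frequency, the Fourier coefficient of $k_L$ is of order $\ell^{-d/2}$ in the first case and $\ell^{-d}$ in the second. Every fixed real trigonometric polynomial $f_0$ therefore satisfies
$$\|f_0\|_k^2=\sum_\omega\frac{|\hat f_0(\omega)|^2}{\hat k(\omega)}=O(\ell^d)=o(n).$$
These polynomials are dense in $L^2(\mu)$, so $\beta\to0$. ∎
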